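# Upper Semicontinuity of the Subdifferential and Renormings of Banach Spaces

Claude

*Autonomous unpublished manuscript*

We compare, up to isomorphism, the upper semicontinuity properties of the duality mapping of a real Banach space. If this mapping is norm-to-weak upper semicontinuous on the unit sphere and has weakly compact values, in particular if the norm is very smooth, then the space has an equivalent Fréchet differentiable norm. Without compactness the weak and the norm topologies lead to different classes of spaces: we construct, in ZFC, a nonseparable space whose duality mapping is norm-to-weak upper semicontinuous in the Hausdorff sense and which has no equivalent strongly subdifferentiable norm. Together with a second example, this shows that the six properties considered define exactly three isomorphic classes.

*Mathematics Subject Classification:* Primary 46B03, 46G05; Secondary 46B20, 46B26, 54C60

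## 1. Introduction

The duality mapping of a Banach space $X$ can be required to be Hausdorff upper semicontinuous on the unit sphere for the norm topology or for the weak topology of $X^*$. In each case its values may be singletons, compact for that topology, or arbitrary. This gives six properties of a norm.

| values | norm topology | weak topology |
|---|---|---|
| singletons | Fréchet differentiable | very smooth |
| compact | quasi-Fréchet differentiable | weakly Hahn–Banach smooth |
| arbitrary | strongly subdifferentiable | quite smooth |

They were studied in [3, 7, 8, 10, 11, 12, 17, 22]. Chakrabarty, Shunmugaraj and Zălinescu [1] treated them systematically for convex functions, in terms of $\varepsilon$-subdifferentials, biconjugates and convergence of slices. The aim of the present paper is to decide which of the six properties can be obtained from which by an equivalent renorming.

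Giles, Gregory and Sims [8] began the study of the isomorphic consequences of these properties. Contreras and Payá [3] proved that even the weakest one forces $X$ to be an Asplund space (see also [11]). So for separable spaces all six are isomorphically the same. In general they are stronger than, or at least not known to follow from, the Asplund property, and Haydon [14, 15] found Asplund spaces without Gâteaux differentiable norms.

The closest positive result known to us concerns Hahn–Banach smooth norms, for which *every* functional has a unique norm-preserving extension to $X^{**}$. By a theorem of Raja [21], such a space has an equivalent norm whose dual is locally uniformly rotund (see [2], and [19, 22] for special cases). Weak Hahn–Banach smoothness asks this only of norm-attaining functionals. Dual rotundity is then out of reach, because $C[0,\omega_1]$ has a Fréchet differentiable norm but no equivalent norm with rotund dual [23].

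We show in Section 3 that the four properties in the first two rows of the table are isomorphically equivalent in every Banach space (Theorem 3.1). In Sections 4 and 5 we construct a quite smooth space with no equivalent strongly subdifferentiable norm (Theorem 5.1). Section 6 separates strong subdifferentiability from the first two rows and states the resulting classification in terms of slices (Theorem 6.2).

## 2. Notions, notation and preliminary results

All Banach spaces are real. We follow the notation of [1]. The closed unit ball and the unit sphere of $X$ are $U_X$ and $S_X$. For a continuous convex function $f:X\to\mathbb R$, $f'(x,\cdot)$ is its directional derivative, $f^{**}$ is its biconjugate defined on $X^{**}$, and
$$\partial_\varepsilon f(x):=\{x^*\in X^*\mid \langle x,x^*\rangle-f^*(x^*)\ge f(x)-\varepsilon\},\qquad \partial f:=\partial_0f .$$
The duality mapping is $\partial\|\cdot\|$.

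Let $\tau$ be the norm or the weak topology of $X^*$. We say that $\partial f$ is *$\tau$ H-usc* at $x$ if for every $\tau$-neighborhood $O$ of $0$ we have $\partial f(y)\subset\partial f(x)+O$ for all $y$ near $x$ in norm. This holds if and only if, for every such $O$, $\partial_\varepsilon f(x)\subset\partial f(x)+O$ for small $\varepsilon>0$ [1, Prop. 3.10]. For the norm topology it is also equivalent to *directional Fréchet differentiability*: the limit defining $f'(x,u)$ is uniform in $u\in U_X$ [12], [1, Th. 3.6]. A norm with this property on $S_X$ is *strongly subdifferentiable*.

By [1, Cor. 5.4], $\partial f^{**}(x)=\partial f(x)$ if and only if $\partial f(x)$ is weakly compact and $\partial f$ is weakly H-usc at $x$. In that case the same corollary gives:

**(W)** if $x_n\to x$, $\varepsilon_n\to0$ and $x_n^*\in\partial_{\varepsilon_n}f(x_n)$, then $(x_n^*)$ has a weak cluster point in $\partial f(x)$.

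Recall that $X$ is *Asplund* if its separable subspaces have separable duals. This property passes to closed subspaces and to $c_0$-sums. We use the following known facts.

- **(F1)** The dual of an Asplund space has an equivalent locally uniformly rotund (LUR) norm, not necessarily a dual one [5].
- **(F2)** If $X$ is Asplund, the weak\* closed convex hull of a weak\* compact subset of $X^*$ is its norm closed convex hull [13].
- **(F3)** If some countable subset of $U_{X^*}$ contains a norming functional for every $x\in X$, then $X^*$ is separable [9].
- **(F4)** For every $\varepsilon>0$, a metric space is covered by countably many families of sets of diameter less than $\varepsilon$, the members of each family being at mutual distances bounded away from $0$ (Stone's theorem).

A *labelled family* on $X$, with labels in a set $L$, is a nonempty family $(h_i,l_i)_{i\in I}$ where $l_i\in L$ and $h_i:X\to\mathbb R$ is convex and $1$-Lipschitz with $|h_i(0)|\le1$. The index $i$ *wins at $x$* if $h_i(x)>\sup_{j\ne i}h_j(x)$. The difference of the two sides is its *margin*.

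A multifunction $\Phi:X\rightrightarrows L$ is *convexly determined* if there are countably many labelled families such that, for every $x$, each element of $\Phi(x)$ is the label of a winner at $x$ in one of them. Its values are then countable. This is a variant of the $\sigma$-slicely constant maps of [18], and the proof of (ii) below is the device of Deville's lemma [4, Lem. VII.1.1].

**Lemma 2.1.** *Let $\Phi:X\rightrightarrows L$ be convexly determined.*

*(i) Constant multifunctions with countable values, countable unions of convexly determined multifunctions, and $x\mapsto\Phi(\lambda x+a)$ for $\lambda\in\mathbb R$, $a\in X$, are convexly determined.*

*(ii) If $\Psi_l:X\rightrightarrows L'$ is convexly determined for each $l\in L$, then so is $x\mapsto\bigcup_{l\in\Phi(x)}\Psi_l(x)$.*

*(iii) Let $G_\sigma:X\rightrightarrows L$ be convexly determined for each finite sequence $\sigma$ in $L$. There is a convexly determined $\Psi\supset\Phi$ such that $G_\sigma(x)\subset\Psi(x)$ whenever $\sigma$ is a finite sequence in $\Psi(x)$.*

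**Proof.** (i) Use one-member families for constants. For the last assertion replace $h_i$ by $h_i(\lambda\,\cdot+a)/(1+|\lambda|+\|a\|)$.

(ii) Fix one of the families $(h_i,l_i)$ for $\Phi$, and $m,k\in\mathbb N$. Let $(g_{ij},l'_{ij})_j$ be the $m$-th family for $\Psi_{l_i}$. Form the family of the functions $\frac12(h_i+k^{-1}g_{ij})$ with labels $l'_{ij}$. Suppose that $i$ wins at $x$ with margin $\mu$ and that $j$ wins at $x$ among the $g_{ij}$. Since $|g_{i'j'}(x)|\le1+\|x\|$ for all indices, $(i,j)$ wins at $x$ as soon as $2(1+\|x\|)<k\mu$.

(iii) By (ii) and relabelling, $x\mapsto\Phi(x)^n$ is convexly determined for every $n$. By (i) and (ii), so is the union of $\Phi(x)$ and of all $G_\sigma(x)$ with $\sigma$ a finite sequence in $\Phi(x)$. Iterate this operation and take the union. □

## 3. Subdifferentials with weakly compact values

**Theorem 3.1.** *Let $X$ be a Banach space. The following assertions are equivalent:*

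*(i) $X$ has an equivalent norm which is Fréchet differentiable on $X\setminus\{0\}$;*

*(ii) $X$ has an equivalent very smooth norm;*

*(iii) $X$ has an equivalent norm whose duality mapping is weakly H-usc and has weakly compact values on the unit sphere;*

*(iv) there is a continuous convex function $f:X\to\mathbb R$ with bounded sublevel sets such that $\partial f^{**}(x)=\partial f(x)$ for every $x\in X$.*

The implications (i) ⇒ (ii) ⇒ (iii) are clear. For (iii) ⇒ (iv) take $f=\frac12\|\cdot\|^2$ and use [1, Cor. 5.4]. In the next two lemmas $f$ is as in (iv). So (W) holds at every point, and $f\ge\alpha\|\cdot\|-\beta$ for some $\alpha,\beta>0$.

**Lemma 3.2.** *Let $W\subset X$ and $Z\subset X^*$ be closed subspaces. If $\partial f(y)\cap Z\neq\emptyset$ for all $y$ in a dense subset of $W$, then $Z|_W$ is dense in $W^*$. In particular, $X$ is Asplund.*

**Proof.** Let $y,u\in W$. Choose $t_n\downarrow0$ and $u_n\to u$ such that $y+t_nu_n$ lies in the dense subset, and take $z_n\in\partial f(y+t_nu_n)\cap Z$. Then
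$$\langle u_n,z_n\rangle\ge t_n^{-1}[f(y+t_nu_n)-f(y)]\to f'(y,u).$$
The sequence $(z_n)$ is bounded. By (W) there is $z\in\partial f(y)\cap Z$ with $\langle u,z\rangle\ge f'(y,u)$.

Thus the weakly compact convex set $(\partial f(y)\cap Z)|_W$ has support function $f'(y,\cdot)$ on $W$, and so it equals $\partial(f|_W)(y)$. Hence $Z|_W$ contains the range of $\partial(f|_W)$. By the Brøndsted–Rockafellar theorem this range is dense in $\operatorname{dom}(f|_W)^*$, which contains $\alpha U_{W^*}$. For the last assertion, note that $Z$ can be chosen separable when $W$ is separable. □

By (F1) we can fix an equivalent LUR norm $|\cdot|$ on $X^*$. Let $s(x)$ be the element of least $|\cdot|$-norm in the weakly compact convex set $\partial f(x)$.

**Lemma 3.3.** *There is a convexly determined $\Phi:X\rightrightarrows X^*$ such that $s(x)\in\operatorname{cl}\Phi(x)$ for every $x\in X$.*

**Proof.** We first show that for all $x\in X$ and $\gamma>0$ there is $\delta>0$ such that
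$$x^*\in\partial_\delta f(x),\quad |x^*|\le|s(x)|+\delta\quad\Longrightarrow\quad\|x^*-s(x)\|<\gamma. \tag{1}$$
Let $x_n^*$ satisfy the left-hand side with $\delta=1/n$. The midpoints $\frac12(x_n^*+s(x))$ belong to $\partial_{1/n}f(x)$. Applying (W) to their subsequences, and using the weak lower semicontinuity of $|\cdot|$, we get $\liminf|\frac12(x_n^*+s(x))|\ge|s(x)|$. Since $|\cdot|$ is LUR, $x_n^*\to s(x)$. This proves (1).

Fix $\varepsilon>0$. Let $(A_i)$ be one of the families given by (F4) in $X^*$, with nonempty members at mutual distances at least $\gamma$. For rational $r>0$ and $N\in\mathbb N$ put
$$h_i(y):=\max\big\{-N,\ \sup\{\langle y,x^*\rangle-f^*(x^*)\mid x^*\in A_i,\ |x^*|\le r\}\big\},$$
and label $h_i$ by a point of $A_i$. After division by a common constant this is a labelled family.

Suppose $s(x)\in A_i$. Take $\delta$ as in (1), $|s(x)|<r<|s(x)|+\delta$ and $-N<f(x)-\delta$. Then $h_i(x)=f(x)$, while $h_j(x)\le f(x)-\delta$ for $j\ne i$ by (1). So $i$ wins at $x$, and its label is within $\varepsilon$ of $s(x)$. Let $\Phi(x)$ consist of the labels of the winners at $x$ in all these families, for $\varepsilon=1,\frac12,\frac13,\dots$ □

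The next lemma holds in every Banach space. It perturbs a convex function so that it becomes almost differentiable wherever the winning label is almost a subgradient.

**Lemma 3.4.** *Let $g_0$ be convex and Lipschitz on $X$, let $(h_i,x_i^*)$ be a labelled family with labels in $X^*$, and let $m\in\mathbb N$, $\theta\in(0,1]$, $\varepsilon>0$. There are a convex Lipschitz function $q$ with $|q-g_0|\le\varepsilon(1+\|\cdot\|)$ and numbers $\delta,\rho>0$ with the following property. Assume that*

- *$g$ is convex and continuous, and $|g-q|\le\delta$ on $(m+1)U_X$;*
- *$x\in mU_X$, and $i$ wins at $x$ with margin at least $1/m$;*
- *$\|x_i^*\|\le m$, and $\|x^*-x_i^*\|\le\theta$ for some $x^*\in\partial g(x)$.*

*Then $g(x+u)+g(x-u)-2g(x)\le21\theta\rho$ for all $u\in\rho U_X$.*

**Proof.** Discard the indices with $\|x_i^*\|>m$. If none remain, take $q=g_0$. Let $L\ge1$ be a common Lipschitz constant of the functions $g_0-x_i^*$. Put $\eta:=\min\{\varepsilon/2,\theta\}$ and $r:=1/(4m)$. Choose $\lambda>0$ with $\lambda L^2\le\eta/m$ and $3\lambda L\le r$, and set $\rho:=\lambda\theta$, $\delta:=\rho\theta$. Define
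$$e_i(y):=\inf_{v\in X}\Big[(g_0-x_i^*)(y-v)+\frac{\|v\|^2}{2\lambda}\Big],\qquad q:=\sup_i\,(e_i+x_i^*+\eta h_i).$$
The functions $e_i$ are convex and $L$-Lipschitz, and $g_0-\lambda L^2/2\le e_i+x_i^*\le g_0$. This gives the stated estimate for $q-g_0$.

Let $g,x,i$ be as in the statement. On $x+rU_X$ we have $h_i\ge h_j+1/(2m)$ for $j\ne i$, so $q=e_i+x_i^*+\eta h_i$ there. Consequently, for $\|u\|\le r$,
$$\big|g(x+u)-g(x)-\langle u,x_i^*\rangle-[e_i(x+u)-e_i(x)]\big|\le\theta\|u\|+2\delta. \tag{2}$$
Using the subgradient $x^*$ we obtain
$$e_i(x+u)-e_i(x)\ge-2\theta\|u\|-2\delta\qquad(\|u\|\le r). \tag{3}$$
Choose $v$ realizing the infimum $e_i(x)$ to within $\delta$. Then $\|v\|^2/(2\lambda)\le L\|v\|+\delta$, whence $\|v\|\le3\lambda L\le r$. Moreover,
$$e_i(x+u)-e_i(x)\le\delta+\frac{\|v+u\|^2-\|v\|^2}{2\lambda}\qquad(u\in X). \tag{4}$$
Taking $u=-v$ in (3) and (4) gives $\|v\|^2\le4\rho\|v\|+6\rho^2$, so $\|v\|\le6\rho$. For $\|u\|\le\rho$ the right-hand side of (4) is therefore at most $7.5\,\theta\rho$. By (2), $g(x+u)-g(x)-\langle u,x_i^*\rangle\le10.5\,\theta\rho$. Add the same inequality for $-u$. □

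**Proof of Theorem 3.1, (iv) ⇒ (i).** We construct convex Lipschitz functions $g_k$, starting with $g_0=\|\cdot\|$, and an increasing sequence of convexly determined multifunctions $\Psi_k$ from $X$ to the disjoint union of $X$ and $X^*$. Given $g_0,\dots,g_k$, Lemma 2.1 provides $\Psi_k$ such that for every $x\in X$:

(a) $\Psi_k(x)\cap X$ and $\Psi_k(x)\cap X^*$ are linear spaces over $\mathbb Q$;

(b) $\Phi(\lambda x+a)\subset\Psi_k(x)$ for $\lambda\in\mathbb Q$ and $a\in\Psi_k(x)\cap X$, where $\Phi$ is given by Lemma 3.3;

(c) if $x^*\in\Psi_k(x)\cap X^*$, $n\in\mathbb N$ and $h\in\{0,g_0,\dots,g_k\}$, then $x^*-h$ has the same supremum on $\Psi_k(x)\cap nU_X$ as on $nU_X$.

For (c) one adds a fixed maximizing sequence for each $x^*$, $n$ and $h$.

Fix countably many labelled families determining $\Psi_k$, and delete the members whose labels lie in $X$. A *task* is one of the resulting nonempty families together with some $m\in\mathbb N$ and $\theta\in\{1,\frac12,\frac13,\dots\}$. Arrange the construction so that one task is treated at each step and every task, from every $\Psi_k$, is eventually treated.

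At step $k$ apply Lemma 3.4 to $g_k$, to the current task (with parameter $m_k$), and to some $\varepsilon_k$. This gives $g_{k+1}:=q$ and $\delta_k$. We require
$$\varepsilon_k\le2^{-k-2},\qquad \varepsilon_k(m_l+2)\le2^{-k}\delta_l\quad(l<k).$$
Then $(g_k)$ converges uniformly on bounded sets to a continuous convex function $g$ such that
$$|g-\|\cdot\||\le\tfrac12(1+\|\cdot\|),\qquad |g-g_{l+1}|\le\delta_l\ \text{ on }(m_l+1)U_X\quad(l\ge0).$$

Fix $x\in X$ and put $\Psi(x):=\bigcup_k\Psi_k(x)$, $Y:=\operatorname{cl}(\Psi(x)\cap X)$, $Z:=\operatorname{cl}(\Psi(x)\cap X^*)$ and $W:=Y+\mathbb Rx$. By (b), $s(y)\in Z$ for $y$ in a dense subset of $W$. So $Z|_W$ is dense in $W^*$ by Lemma 3.2. By (c) with $h=0$, $\|z|_Y\|=\|z\|$ for $z\in Z$. Hence $Z|_W$ is closed and equals $W^*$, and no nonzero element of $W^*$ vanishes on $Y$. It follows that
$$x\in Y\quad\text{and}\quad Z|_Y=Y^*.$$

Passing to the limit in (c), we see that $z-g$ has the same supremum on $nU_Y$ as on $nU_X$, for all $z\in Z$ and $n\in\mathbb N$. Choose $z\in Z$ whose restriction to $Y$ is a subgradient of $g|_Y$ at $x$. Then $x$ maximizes $z-g$ on $Y$, hence on $X$. So $z\in\partial g(x)$.

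Let $\theta\in\{1,\frac12,\frac13,\dots\}$. Some element of $\Psi(x)\cap X^*$ is within $\theta$ of $z$, and it is the label of a winner at $x$ in one of our families. For large $m$, the task formed by this family, $m$ and $\theta$ satisfies the assumptions of Lemma 3.4 at $x$. By convexity,
$$\lim_{t\downarrow0}\ \sup_{u\in U_X}\frac{g(x+tu)+g(x-tu)-2g(x)}{t}\le21\theta .$$
As $\theta$ is arbitrary, $g$ is Fréchet differentiable at $x$.

Thus $G(x):=g(x)+g(-x)$ is an even convex function of class $C^1$, with $G(0)\le1$ and $G\ge\|\cdot\|-1$. By the implicit function theorem, the Minkowski functional of $\{G\le2\}$ is an equivalent norm which is Fréchet differentiable off the origin. □

The use of pairs $(Y,Z)$ with $Z|_Y=Y^*$ comes from Fabian and Godefroy [5]. Countable approximation by slicely isolated families is the method of [18] and of Haydon [16], where it serves to construct LUR norms.

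**Corollary 3.5.** *A Banach space $X$ has an equivalent Fréchet differentiable norm in each of the following cases:*

*(i) the norm of $X^{**}$ is Gâteaux differentiable at every point of $S_X$;*

*(ii) every norm-attaining functional on $X$ has a unique norm-preserving extension to $X^{**}$;*

*(iii) the norm of $X$ is quasi-Fréchet differentiable;*

*(iv) near every point of $S_X$, the norm depends only on finitely many continuous linear functionals.*

**Proof.** In cases (i) and (ii), $\partial\|\cdot\|^{**}(x)=\partial\|\cdot\|(x)$ on $S_X$. Case (iii) is a special case of Theorem 3.1(iii). In case (iv) the subgradients at points near $x\in S_X$ lie in one finite-dimensional space, so (iii) holds by [1, Th. 3.7]. □

## 4. Auxiliary results

Both examples are spaces of functions on a set $K$ which we now describe. We generate four kinds of objects by the rules below, together with a countable set $V(z)$ for each object $z$. We write $t|n$ for the initial segment of length $n$ of a sequence $t$.

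1. A countable, possibly empty, set $r$ of words whose sets $V(w)$ are pairwise disjoint is an *atom*, and $V(r):=\{r\}$.
2. Every atom is a *brick*. If $p$ is a ladder and $j\in\{0,1,2,\dots\}$, then $(p,j)$ is a brick, and $V(p,j):=V(p)$.
3. If $b$ is a brick, the one-term sequence $(b)$ is a *word*, and $V((b)):=\{(b)\}\cup V(b)$. If $w$ is a word and $b$ is a brick such that $w\in r$ for every atom $r\in V(b)$, then the concatenation $wb$ is a word, and $V(wb):=\{wb\}\cup V(w)\cup V(b)$.
4. An infinite sequence $p$ of bricks such that all $p|n$ are words is a *ladder*, and $V(p):=\{p\}\cup\bigcup_nV(p|n)$.

Each rule has countably many premises, so the recursion closes after $\omega_1$ stages. The *rank* of an object is the stage at which it appears. Let $K$ be the disjoint union of the sets of atoms, words and ladders.

The following facts are immediate by induction. Every $V(z)$ contains an atom. If $z'\in V(z)$, then $V(z')\subset V(z)$. If $z\in K$, all other elements of $V(z)$ have smaller rank than $z$. If a word $w$ belongs to an atom $r$, all elements of $V(w)$ have smaller rank than $r$.

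**Lemma 4.1.** *(i) For a word or ladder $t=(b_1,b_2,\dots)$, the sets $V(b_n)$ and $\{t|n\}$, together with $\{t\}$ if $t$ is a ladder, form a partition of $V(t)$.*

*(ii) Let $wb$ be a word, with $w$ a word and $b$ a brick, and let $t\in K$. If $V(t)$ meets both $V(w)$ and $V(b)$, then $w\in V(t)$.*

*(iii) If $p$ is a ladder, $t\in K$ and $p\notin V(t)$, then $V(t)\cap V(p)\subset V(p|n)$ for some $n$.*

**Proof.** (i) For $n\ge2$ the atoms of $V(b_n)$ contain $t|(n-1)$, so they do not lie in $V(t|(n-1))$. Having no common atom, these two sets are disjoint. The rest follows by comparing ranks.

(ii) Choose atoms $r\in V(t)\cap V(w)$ and $r'\in V(t)\cap V(b)$. Since $w\in r'$, the atom $r'$ has larger rank than $r$. An element $z\in V(t)$ of least rank with $r,r'\in V(z)$ must be a word $w'b'$, with one of the two atoms in $V(w')$ and the other in $V(b')$. The one in $V(b')$ has the larger rank, so it is $r'$. Thus $w$ and $w'$ both belong to $r'$, and $r\in V(w)\cap V(w')$. By rule 1, $w=w'\in V(t)$.

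(iii) Otherwise $V(t)$ meets $V(b_n)$ for infinitely many terms $b_n$ of $p$, and by (ii) it contains every $p|n$. Let $z=(c_1,c_2,\dots)\in V(t)$ have least rank among the elements with $p|n\in V(z)$ for all $n$. Since $z\ne p$, for large $n$ the word $p|n$ is not an initial segment of $z$. So $V(p|n)\subset V(c_i)$ for some $i$. This $i$ does not depend on $n$, because $p|1\in V(p|n)$. That contradicts the choice of $z$. □

Give $K$ the topology generated by the sets $V(t)$ and their complements. It is Hausdorff, and atoms and words are isolated. By Lemma 4.1(iii), the sets $V(p)\setminus V(p|n)$ form a neighborhood base at a ladder $p$. By induction each $V(t)$ is compact. Let $K\cup\{\infty\}$ be the one-point compactification.

Define functions $x_z:K\to\{-1,0,1\}$ recursively, where $p=(b_1,b_2,\dots)$ is a ladder and $w=(b_1,\dots,b_k)$ is a word:
$$x_r:=1_{\{r\}},\qquad x_w:=\sum_{n\le k}(1_{\{w|n\}}+x_{b_n}),\qquad x_p:=1_{\{p\}}+\sum_{n}(1_{\{p|n\}}+x_{b_n}),$$
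$$x_{(p,0)}:=x_p,\qquad x_{(p,j)}:=x_p-2x_{b_j}\quad(j\ge1).$$
The sums are pointwise. By Lemma 4.1(i), $|x_z|=1_{V(z)}$. Let $\mathcal G$ be the set of all these functions, and let $Y$ be its closed linear span in $\ell_\infty(K)$.

**Lemma 4.2.** *(i) Let $g\in\mathcal G$, and let $t=(b_1,b_2,\dots)$ be a word or ladder with $g(t)\neq0$. Then $g(t|n)=g(t)$ for all $n$. On each $V(b_n)$ we have $g=\pm g(t)x_{b_n}$, and the minus sign occurs for at most one $n$.*

*(ii) Let $x\in Y$. Then $x(a)\to0$ as $a\to\infty$, and $x(a)-x_p(a)x(p)\to0$ as $a\to p$, for every ladder $p$.*

*(iii) $Y$ is an Asplund space.*

**Proof.** (i) Use induction on the rank of the word or ladder $z=(c_1,c_2,\dots)$ with $|g|=1_{V(z)}$. If $t$ is $z$ or an initial segment of $z$, the assertion is the definition of $g$. Otherwise $V(t)\subset V(c_i)$ for some $i$, and $g=\pm x_{c_i}$ on this set.

(ii) For $x\in\mathcal G$ the two expressions vanish near $\infty$ and near $p$, respectively, by (i) and Lemma 4.1(iii). The general case follows by uniform approximation.

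(iii) By (ii), $|x|\in C_0(K)$ for $x\in Y$, so $|x|$ attains its maximum. The elements of a separable subspace of $Y$ vanish outside a common countable set. Apply (F3). □

The next lemma shows what survives in an arbitrary renorming. The idea of stabilizing a norm along a countably closed order is familiar from Partington [20] and Haydon [14, 15].

**Lemma 4.3.** *Let $(u_z)$ be either of the families $(x_z)$ and $(1_{V(z)})$. Let $\mathcal D$ consist of all $u_z$ and all differences $u_z-u_{z'}$. Let $E$ be a Banach space of functions on $K$ in which $(u_z)$ is bounded and bounded away from $0$. Assume that every disjointly supported sequence in $\mathcal D$ is weakly null in $E$.*

*Then there are $m>0$, a ladder $p=(b_1,b_2,\dots)$ and functionals $\psi_n\in S_{E^*}$ $(n\ge2)$ such that*
$$\|u_{(p,j)}\|\le m\quad(j\ge0),\qquad\|u_{b_n}\|\le m,\qquad\psi_n(u_{b_n})>m(1-4^{-n}),$$
$$|\psi_n(u_p-u_{b_n})|<4^{-n}m,\qquad|\psi_n(u_{b_i})|<4^{-n}m\quad(i\ne n).$$

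**Proof.** Say that an object $z$ is *above* an atom $C$ if $C\subset r$ for every atom $r\in V(z)$. We use four observations.

- The union of a countable chain of atoms is an atom, and the brick $C$ is above $C$.
- If a word $w$ is above $C$, then $C\cup\{w\}$ is an atom strictly containing $C$. Indeed, an atom of $V(w)$ contains each $w'\in C$, so it does not lie in $V(w')$.
- For a countable set $S\subset K$ and an atom $C$, there is an atom $C'\supset C$ such that no set $V(z)$ with $z\in S$ contains an atom $r\supset C'$. Indeed, the first two observations give a strictly increasing $\omega_1$-chain of atoms starting from $C$, and a countable set $r$ contains only countably many of them.
- Every $\psi\in E^*$ has a countable set $S(\psi)\subset K$ such that $\psi(v)=0$ for each $v\in\mathcal D$ vanishing on $S(\psi)$. Indeed, for each $l$, a maximal disjointly supported family in $\{v\in\mathcal D\mid|\psi(v)|\ge1/l\}$ is finite.

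Let $m(C)$ be the supremum of $\|u_b\|$ over the bricks $b$ above $C$. It decreases as $C$ increases. Choose atoms $C^1\subset C^2\subset\cdots$ with $m(C^{n+1})<\inf_{C\supset C^n}m(C)+1/n$, and let $C_0$ be their union. Then $m(C)$ has a constant value $m>0$ for $C\supset C_0$. For each brick $b$ fix a norming functional $\psi_b$ of $u_b$.

*Claim.* There is an atom $C_1\supset C_0$ with the following property. For every word $w=(c_1,\dots,c_k)$ above $C_1$, every $\varepsilon>0$ and every atom $C\supset C_1\cup\{w\}$, some brick $b$ above $C$ satisfies
$$\|u_b\|>m-\varepsilon,\qquad|\psi_b(u_{wb}-u_b)|<\varepsilon,\qquad|\psi_b(u_{c_i})|<\varepsilon\quad(i\le k). \tag{5}$$

Suppose not. We then obtain an increasing chain of atoms $(D_\alpha)_{\alpha<\omega_1}$ containing $C_0$, words $w_\alpha\in D_{\alpha+1}$ above $D_\alpha$, and numbers $\varepsilon_\alpha>0$, such that no brick above $D_{\alpha+1}$ satisfies (5) for $w_\alpha$ and $\varepsilon_\alpha$. Choose $\varepsilon>0$ and a countably infinite set $A$ with $\varepsilon_\alpha\ge\varepsilon$ for $\alpha\in A$. Choose a brick $b$ above $\bigcup_{\alpha\in A}D_{\alpha+1}$ with $\|u_b\|>m-\varepsilon$.

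For each $\alpha\in A$ one of the last inequalities in (5) fails. So there is $v_\alpha\in\mathcal D$, supported in $V(w_\alpha)\cup\{w_\alpha b\}$, with $|\psi_b(v_\alpha)|\ge\varepsilon$. The sets $V(w_\alpha)$ are pairwise disjoint, because the $w_\alpha$ are distinct members of one atom. None of them contains a word $w_\beta b$, because none contains an atom of $V(b)$. Hence the $v_\alpha$ are disjointly supported, a contradiction. The claim follows.

Put $b_1:=C_1$. Suppose that $w=(b_1,\dots,b_{n-1})$ is a word above $C_1$ and that $\psi_2,\dots,\psi_{n-1}$ are defined. Apply the third observation to $C_1\cup\{w\}$ and $S(\psi_2)\cup\dots\cup S(\psi_{n-1})$, obtaining an atom $C$. Let $b_n$ be a brick above $C$ satisfying (5) with $\varepsilon=4^{-n}m$, and put $\psi_n:=\psi_{b_n}$.

The resulting ladder $p$ is above $C_1$, which gives the norm estimates. If $z\in V(p)\setminus V(p|n)$, then $V(z)$ contains an atom of some $V(b_i)$ with $i>n$, so $z\notin S(\psi_n)$. Therefore $\psi_n$ vanishes at $u_p-u_{p|n}$ and at $u_{b_i}$ for $i>n$. The remaining estimates follow from (5). □

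## 5. Upper semicontinuity for the weak topology and for the norm topology

**Theorem 5.1.** *There is a Banach space $X$ whose duality mapping is weakly H-usc at every point of $S_X$, and on which no equivalent norm is strongly subdifferentiable.*

The sign changes in $x_{(p,j)}$ will produce, in every renorming, functionals which almost norm some vector and are far from its norming functionals. We choose the norm of $X$ so that this discrepancy tends weakly to zero.

Let $\delta_a$ denote evaluation at $a\in K$. A *site* is a pair of one of the following two kinds, with an associated functional:

- a *single* site $(a,\infty)$, where $a\in K$, with $\ell_{a,\infty}:=2\delta_a$;
- a *double* site $(a,w)$, where $w$ is a word with last brick $b$ and $a\in V(b)$, with $\ell_{a,w}:=\delta_a-x_b(a)\delta_w$.

A *configuration* is a finite sequence of sites $(a_i,w_i)$ such that, for every $g\in\mathcal G$, we have $\ell_{a_i,w_i}(g)\ne0$ for at most two indices $i$. For $x\in\ell_\infty(K)$ let $M_k(x)$ be the supremum of $\sum_i|\ell_{a_i,w_i}(x)|$ over the configurations of length at most $k$. Then
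$$2\|x\|_\infty\le M_k(x)\le2k\|x\|_\infty,\qquad M_k(g)\le4\quad(g\in\mathcal G). \tag{6}$$
Put $\|x\|_0:=\sup_kk^{-1/2}M_k(x)$. Let $X$ be the closed linear span of $\mathcal G$ in the Banach space $\{x\mid\|x\|_0<\infty\}$.

By (6), $X\subset Y$ and $k^{-1/2}M_k(x)\to0$ for $x\in X$. So $X$ embeds in the $c_0$-sum of the spaces $(Y,k^{-1/2}M_k)$, and it is Asplund by Lemma 4.2(iii).

**Proposition 5.2.** *No equivalent norm on $X$ is strongly subdifferentiable.*

**Proof.** Let $v_1,\dots,v_n$ be disjointly supported elements of the set $\mathcal D$ associated with $(x_z)$. By (6), $M_k(\sum\pm v_i)\le\min\{4k,8n\}$, so $\|\sum\pm v_i\|_0\le\sqrt{32n}$. Hence disjointly supported sequences in $\mathcal D$ are weakly null.

Apply Lemma 4.3 to an arbitrary equivalent norm, rescaled so that $m=1$, and put
$$y:=x_p-\sum_{n\ge2}2^{-n}x_{b_n}=\tfrac34x_{(p,0)}+\sum_{n\ge2}2^{-n-1}x_{(p,n)} .$$
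Both $y$ and $y+2^{-n}x_{b_n}$ are infinite convex combinations of the $x_{(p,j)}$, so their norms are at most $1$. On the other hand,
$$\|y+2^{1-n}x_{b_n}\|\ge\psi_n(x_p-x_{b_n})+(1+2^{-n})\psi_n(x_{b_n})-\sum_{i\ge2,\ i\ne n}2^{-i}\psi_n(x_{b_i})\ge1+2^{-n}-3\cdot4^{-n}.$$
Letting $n\to\infty$ we get $\|y\|=1$. So the derivative of the norm at $y$ in the direction $x_{b_n}\in U_X$ is at most $0$. The difference quotient in this direction with step $2^{1-n}$ is at least $\frac12-\frac32\,2^{-n}$. Thus the norm is not directionally Fréchet differentiable at $y$. □

It remains to find a good norm on $X$. We need two properties of configurations.

**Lemma 5.3.** *(i) Let $p=(b_1,b_2,\dots)$ be a ladder, and put $d_n(x):=\sup_{a\in V(b_n)}|\ell_{a,p|n}(x)|$. For every $x^{**}\in X^{**}$,*
$$\sup\{|\langle\varphi,x^{**}\rangle|\mid\varphi\in X^*,\ |\varphi|\le d_n\}\to0\qquad(n\to\infty).$$

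*(ii) A configuration remains a configuration if one of its sites $(a,w)$ is replaced by a site $(a',w)$ with $a\in V(a')$.*

**Proof.** (i) Let $I\subset\mathbb N$ be finite and $a_n\in V(b_n)$. We check that the sites $(a_n,p|n)$, $n\in I$, form a configuration. Let $g\in\mathcal G$ have support $V(t)$.

Among the $n$ with $p|n\in V(t)$, at most one gives $\ell_{a_n,p|n}(g)\ne0$, by Lemma 4.2(i) applied to the longest such word. For the other $n$, a nonzero value means that $a_n\in V(t)$. If this happened for two indices $n<n'$, Lemma 4.1(ii) would give $p|(n'-1)\in V(t)$, hence $p|n\in V(t)$, a contradiction.

It follows that $\sum_{n\in I}d_n(x)\le|I|^{1/2}\|x\|_0$. So $\|\sum_{n\in I}\pm\varphi_n\|_0\le|I|^{1/2}$ whenever $|\varphi_n|\le d_n$, and the assertion follows.

(ii) Let $g\in\mathcal G$ have support $V(t)$. If $w\in V(t)$, then by Lemma 4.2(i) the vanishing of $\ell_{a,w}(g)$ does not depend on $a$. Otherwise $\ell_{a',w}(g)\ne0$ means that $a'\in V(t)$. Then $a\in V(t)$, and $\ell_{a,w}(g)\ne0$. □

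We now perturb the seminorms $M_k$ so as to favor limit points and simpler configurations. Perturbations of this kind go back to Talagrand [23] (see also [6, 15]). For a ladder $p$ let
$$Q_p:=\{0\}\cup\{\pm2^{-n}(\delta_{p|n}-\delta_p)\mid n\in\mathbb N\},$$
and let $Q_a:=\{0\}$ for all other $a\in K$. These sets are norm compact, and $|\beta(x)|\le\|x\|_\infty$ for $\beta\in Q_a$.

The *size* of a configuration is the number of its single sites plus twice the number of its double sites. Let $E_k$ be the set of functionals
$$\varphi=\lambda\sum_i\sigma_i\ell_{a_i,w_i}+\frac1{32k^2}\sum_i\beta_i, \tag{7}$$
where $(a_i,w_i)$ is a configuration of length at most $k$ and of size $\nu$, $\lambda=1-\nu/(4k)$, $\sigma_i=\pm1$ and $\beta_i\in Q_{a_i}$. Put $N_k(x):=\sup_{\varphi\in E_k}\varphi(x)$. Since $\frac12\le\lambda\le1$, we have $\frac12M_k\le N_k\le2M_k$. Therefore
$$\|x\|:=\sup_kk^{-1/2}N_k(x)$$
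is an equivalent norm on $X$.

**Lemma 5.4.** *Let $x\in X\setminus\{0\}$. Let $(\varphi^j)_{j\in J}$ be a family in $E_k$, and take all limits along an ultrafilter on $J$. Assume that*
$$\lim\varphi^j(x)\ge N_k(x)-\frac{\|x\|_\infty}{32k}.$$
*Then the weak\* limit of $(\varphi^j)$ belongs to $E_k$. If moreover $\lim\varphi^j(x)=N_k(x)$, there are $\psi^j\in E_k$ with $\psi^j(x)=N_k(x)$ such that $\varphi^j-\psi^j\to0$ weakly.*

**Proof.** Write $\varphi^j$ as in (7), with sites $(a_i^j,w_i^j)$ and terms $\beta_i^j$. We restrict $j$ freely to members of the ultrafilter. Thus we may assume that the length, the kinds of the sites, $\lambda$, and all signs that occur are independent of $j$. Let $a_i^j\to a_i$ and $w_i^j\to w_i$ in $K\cup\{\infty\}$.

Call $i$ *stable* if $w_i^j=w_i$ for all $j$ and $a_i\in K$. Then $(a_i,w_i)$ is a site. By Lemma 4.2(ii), applied also to the vector $x_b$ occurring in the definition of a double site, $\ell_{a_i^j,w_i}\to\pm\ell_{a_i,w_i}$ weak\*.

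If $i$ is not stable, there are three possibilities, and Lemma 4.2(ii) gives the weak\* limit of $\ell_{a^j_i,w^j_i}$ in each.

- The site is single and $a_i=\infty$. The limit is $0$.
- The site is double and $w_i=\infty$. The limit is $0$ or $\pm\delta_{a_i}$.
- The site is double and $w_i$ is a ladder. By Lemma 4.1(i), $a_i^j\to w_i$ too, so $a_i=w_i$. The limit is $0$ or $\pm2\delta_{a_i}$.

Form a new sequence of sites as follows. Keep $(a_i,w_i)$ for stable $i$. For the other $i$, omit the site if the limit is $0$, and take $(a_i,\infty)$ otherwise. A new site which does not vanish at $g\in\mathcal G$ comes from sites which eventually do not vanish at $g$. So the new sequence is a configuration.

Let $S:=\lim\sum_i|\ell_{a_i^j,w_i^j}(x)|$. Our assumption and (7) give
$$\|x\|_\infty\le N_k(x)\le\lambda S+\frac{\|x\|_\infty}{16k},$$
so $S\ge\frac{15}{16}\|x\|_\infty$. If some index were not stable, the new configuration would have smaller size, and we would have $N_k(x)\ge(\lambda+\frac1{4k})S$. This yields $S\le\frac14\|x\|_\infty$, a contradiction. Hence all indices are stable.

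Call $i$ *fixed* if $a_i^j=a_i$ for all $j$, and *moving* otherwise. For fixed $i$, the $\beta_i^j$ converge in norm to some $\beta_i\in Q_{a_i}$.

Let $i$ be moving. Then $p:=a_i$ is a ladder $(b_1,b_2,\dots)$, and $a_i^j\in V(b_{n_j})\cup\{p|n_j\}$ with $n_j\to\infty$. Put $\theta_i^j:=p|n_j$ and $\tau_i:=x_p(a_i^j)=\pm1$. The functional $\delta_{a_i^j}-\tau_i\delta_{\theta_i^j}$ is dominated by $d_{n_j}$. So is $\beta_i^j$: it is supported in $V(b_{n_j})$, and it annihilates $x_{b_{n_j}}$ by Lemma 4.2(i). By Lemma 5.3(i), both tend weakly to $0$.

If the site is double and $b$ is the last brick of $w_i$, then $V(p)\subset V(b)$, and $x_b=x_b(p)x_p$ near $p$. So for sites of either kind, $(\theta_i^j,w_i)$ is a site and
$$\ell_{a_i^j,w_i}-\tau_i\ell_{\theta_i^j,w_i}\to0\quad\text{weakly}.$$
Define
$$\psi^j:=\lambda\sum_{i\text{ moving}}\sigma_i\tau_i\ell_{\theta_i^j,w_i}+\sum_{i\text{ fixed}}\Big(\lambda\sigma_i\ell_{a_i,w_i}+\frac{\beta_i}{32k^2}\Big).$$
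Since $a_i^j\in V(\theta_i^j)$, Lemma 5.3(ii) shows that $\psi^j\in E_k$. We have proved that $\varphi^j-\psi^j\to0$ weakly. The common weak\* limit $\varphi$ is given by the formula for $\psi^j$ with $a_i$ in place of $\theta_i^j$. So $\varphi\in E_k$.

Finally, suppose that $\varphi(x)=N_k(x)$, and let $i$ be moving. For every $\beta\in Q_{a_i}$ we have $\varphi+\beta/(32k^2)\in E_k$, so $\beta(x)\le0$. This means that $x(a_i|n)=x(a_i)$ for all $n$. In the double case $x_b(a_i|n)=x_b(a_i)$ as well, by Lemma 4.2(i). Hence $\psi^j(x)=\varphi(x)=N_k(x)$. □

**Proof of Theorem 5.1.** In view of Proposition 5.2, it suffices to treat the norm $\|\cdot\|$ just defined. Let $\|x\|=1$ and $D:=\partial\|\cdot\|(x)$, and let $O$ be a convex weak neighborhood of $0$ in $X^*$. Put
$$E(\delta):=\Big\{\varphi\in\bigcup_kk^{-1/2}E_k\ \Big|\ \varphi(x)\ge1-\delta\Big\}.$$
Since $k^{-1/2}N_k(x)\to0$, for small $\delta$ only the finitely many $k$ with $k^{-1/2}N_k(x)=1$ contribute to this set. By the first part of Lemma 5.4, $E(\delta)$ is weak\* compact for small $\delta$.

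Also, $E(\delta)\subset D+O$ for small $\delta$. Otherwise we could choose $\varphi^j\in E(1/j)\setminus(D+O)$ and contradict the second part of the lemma, using a free ultrafilter on $\mathbb N$.

Fix such a $\delta$. On the open ball with center $x$ and radius $\delta/3$, the norm coincides with the support function of $E(\delta)$. So for $y$ in this ball, $\partial\|\cdot\|(y)$ lies in the weak\* closed convex hull of $E(\delta)$. By (F2) this hull is contained in the norm closure of the convex set $D+O$, hence in $D+2O$. Thus the duality mapping is weakly H-usc at $x$. □

By [1, Cor. 5.3], the norm $f=\|\cdot\|$ of this space satisfies $\partial f^{**}(x)=\overline{\partial f(x)}^{\,w^*}$ in $X^{***}$ at every $x\in S_X$. So the closure in this identity makes an essential difference, when one compares it with Theorem 3.1(iv).

## 6. Convergence of slices of the dual unit ball

To complete the comparison we need a strongly subdifferentiable norm on a space with no Fréchet differentiable one. The space $K$ provides this too. Following [1], a convex function $f$ is *conical* at $x$ if $f(x+\cdot)-f(x)$ agrees with a sublinear function near $0$. For continuous $f$ this implies directional Fréchet differentiability at $x$.

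**Proposition 6.1.** *The space $C_0(K)$ has an equivalent norm which is conical at every point, but it has no equivalent Fréchet differentiable norm.*

**Proof.** For each ladder $p$ enumerate $V(p)$ as $(s_n^p)_{n\ge1}$. Let $F$ consist of the functionals
$$\pm\delta_a\quad(a\in K),\qquad\pm\delta_p\pm2^{-n-2}(\delta_{s_n^p}-\delta_p)\quad(p\text{ a ladder},\ n\in\mathbb N).$$
Call $a$, respectively $p$, the base point. Then $\|x\|:=\sup_{\varphi\in F}\varphi(x)$ is an equivalent norm. We claim that for $x\ne0$,
$$\sup\{\varphi(x)\mid\varphi\in F,\ \varphi(x)<\|x\|\}<\|x\|. \tag{8}$$

Otherwise there are $\varphi_j\in F$ such that $\varphi_j(x)$ increases strictly to $\|x\|$. Their base points $a_j$ eventually lie in the countable compact set $\{|x|\ge\frac12\|x\|_\infty\}$. Passing to a subsequence, $a_j\to a$, and either $a_j=a$ for all $j$ or $a_j\ne a$ for all $j$.

In both cases $a$ is a ladder. In the first case the coefficients $2^{-n-2}$ tend to $0$. In the second, the supports of the $\varphi_j$ tend to $a$. So $|x(a)|=\|x\|$, which forces $x$ to be constant on $V(a)$. Then $\varphi_j(x)=\pm\|x\|$ for large $j$, a contradiction.

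By (8), for small $u$ we have $\|x+u\|=\|x\|+\sup\{\varphi(u)\mid\varphi\in F,\ \varphi(x)=\|x\|\}$. So the norm is conical.

Now apply Lemma 4.3 to $u_z=1_{V(z)}$ and any equivalent norm on $C_0(K)$. We get $\psi_n(u_p)\to m\ge\|u_p\|$, so $\|u_p\|=m$. However, $(\psi_n-\psi_{n+1})(u_{b_n})\to m$, so $(\psi_n)$ does not converge in norm. By Šmulian's criterion [1, Th. 3.8], the norm is not Fréchet differentiable at $u_p$. □

For $x\in S_X$ and $\delta\ge0$ let
$$S(x,\delta):=\{x^*\in U_{X^*}\mid\langle x,x^*\rangle\ge1-\delta\}=\partial_\delta\|\cdot\|(x).$$
As $\delta\downarrow0$, these slices $\mathrm V^+_\tau$-*converge* to $S(x,0)$ if they eventually lie in each $\tau$-open set containing $S(x,0)$. They $\mathrm H^+_\tau$-*converge* to it if they eventually lie in $S(x,0)+O$ for each $\tau$-neighborhood $O$ of $0$.

**Theorem 6.2.** *For a Banach space $X$, consider the existence of an equivalent norm such that, for every unit vector $x$, the slices $S(x,\delta)$ converge to $S(x,0)$ in the following sense:*

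*(i) $\mathrm V^+$ for the norm topology;*

*(ii) $\mathrm V^+$ for the weak topology;*

*(iii) $\mathrm H^+$ for the norm topology;*

*(iv) $\mathrm H^+$ for the weak topology.*

*Then (i) ⇔ (ii) ⇒ (iii) ⇒ (iv), and neither of the last two implications can be reversed. Assertions (i) and (ii) hold exactly when $X$ has an equivalent Fréchet differentiable norm.*

**Proof.** A Fréchet differentiable norm satisfies (i) by Šmulian's criterion. The implications (i) ⇒ (ii) and (i) ⇒ (iii) ⇒ (iv) are clear.

Assume (ii). We adapt the argument of [1, Prop. 6.3] to show that $S(x,0)$ is weakly compact. If it were not, the Eberlein–Šmulian theorem would give a sequence $(x_n^*)$ in it with no weak cluster point. The set $\{(1-1/n)x_n^*\mid n\in\mathbb N\}$ would then be weakly closed, disjoint from $S(x,0)$, and would meet every $S(x,\delta)$ with $\delta>0$. This contradicts (ii). So Theorem 3.1(iii) holds, and $X$ has an equivalent Fréchet differentiable norm.

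As recalled in Section 2, the convergences in (iii) and (iv) mean that the duality mapping is H-usc for the norm topology and the weak topology, respectively. Hence Proposition 6.1 shows that (iii) does not imply (ii), and Theorem 5.1 shows that (iv) does not imply (iii). □

Both counterexamples are necessarily nonseparable, since by [3] a separable space satisfying (iv) has a separable dual.
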